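\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\mainmatter
\title{Limit Cuts of RMD Graphs\\ with Empirical Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limit Cuts of RMD Graphs with Empirical Ranks}
\institute{}
\maketitle

\begin{abstract}
The rank-modulated degree (RMD) graph gives each data point a number of neighbors that grows with its density rank. Its known limit cut formula concerns one fixed hyperplane, and is derived with population ranks in place of empirical ones. We analyze the graph whose ranks are computed from about $l$ nearest neighbors in the same sample. We allow any $l=o(n)$, even $l=1$, any average degree $k\to\infty$ with $k=o(n)$, and densities with flat regions. In dimension $d\ge2$ we find the limit of the RatioCut of a fixed surface, the limit of the minimum RatioCut over all partitions into sizable clusters, and the limit of the minimizers. The known weight is correct when $l\to\infty$ and the density has no flat level. In the other cases rank noise survives and gives new weights. On flat regions there is a sharp threshold: optimal cuts and fixed surfaces have the same cost per unit area if and only if $l=o(k)$.
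\end{abstract}

\section{Introduction and Motivation}

Clustering by graph cuts starts from a neighborhood graph, and the large-sample limit of a cut depends on how that graph is built \cite{Maier}. For unbalanced and proximal clusters, Qian, Saligrama and Zhao \cite{QSZ} proposed the RMD graph. It ranks the points by a nearest-neighbor statistic, as in \cite{ZS}, and gives fewer edges to points of low rank. Their main theorem is a limit formula for the RatioCut of a fixed hyperplane. The later version \cite{AQS} has the same formula and explicitly excludes flat density regions.

More is known for conventional graphs. Optimal cuts of $\epsilon$-graphs converge to solutions of isoperimetric problems \cite{GSBLB,MP}, with rates given in \cite{GMT}. The closest result to ours is that of Garc\'ia Trillos \cite{GT}, who proves convergence of optimal cuts on $k$-NN graphs for $k\gg\log n$. Cheng and Wu \cite{CW} treat Laplacians with estimated bandwidths, in a regime where the estimate is uniformly accurate.

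These results do not determine the optimal cuts of an RMD graph. Its degrees are random and depend on the whole sample, and their noise need not vanish. Section~2 describes the effects of this noise. Section~3 defines the graph and the limiting objects. Section~4 states our results, which extend the theorem of \cite{QSZ} to empirical ranks and to the minimum over partitions. Section~5 gives examples and comments.

\section{Noisy Ranks \& Flat Densities}

Let $V=\{X_1,\dots,X_n\}$ be drawn i.i.d.\ from $\mu=f\,dx$ on $\Omega\subset\R^d$, with empirical measure $\mu_n$. For a graph with weights $w_{ij}$ and degree parameter $k$, and $A\subset V$, put
\[
Cut(A,\bar A)=\sum_{X_i\in A,\,X_j\notin A}w_{ij},\qquad
\mathcal R_n(A)=\frac1k\Big(\frac nk\Big)^{\frac1d}Cut(A,\bar A)\Big(\frac1{|A|}+\frac1{|\bar A|}\Big).
\]
Thus $\mathcal R_n$ is the rescaled RatioCut. Let $\eta_d$ be the volume of the unit ball, and
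\[
p(x)=\mu\{f\le f(x)\},\qquad p^-(x)=\mu\{f<f(x)\},
\]
\[
\rho(t)=\lambda+2(1-\lambda)t,\qquad C_d=\frac{2\eta_{d-1}}{(d+1)\eta_d^{1+1/d}} .
\]

\noindent{\bf The known limit:}
For a half-space $E$ with boundary $S$, Theorem~2 of \cite{QSZ} states that
\begin{equation}\label{e.old}
\mathcal R_n(V\cap E)\longrightarrow\frac{C_d}{\mu(E)(1-\mu(E))}\int_S f^{1-\frac1d}\,\rho(p)^{1+\frac1d}.
\end{equation}
It assumes that $f$ is smooth and $k\gg\log n$, or $k\gg\sqrt n$ if $d=1$. Its proof gives the point $x$ exactly $k\rho(p(x))$ neighbors.

\smallskip\noindent{\bf When does rank noise survive?}
A density estimate from $l$ neighbors has relative error of order $l^{-1/2}$, so ranks stay random if $l$ is fixed. They also stay random, for every $l$, on a region where $f$ is constant. The points of such a region are ordered by the error alone.

\smallskip\noindent{\bf Can a cut exploit the noise?}
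Ranks are correlated over distance $(l/n)^{1/d}$, while edges have length $(k/n)^{1/d}$. If $l\ll k$, the noise averages out within one neighborhood. Otherwise a flat region contains whole patches of low degree. A fixed surface meets these patches by chance, but an optimal cut can bend through them. We will prove that this lowers its cost by a constant factor.

\section{RMD Graphs and Their Limits: Main Steps}

\noindent{\bf (1) Ranks:}
Let $D_{(j)}(x)$ be the distance from $x$ to the $j$-th nearest point of $V\setminus\{x\}$. As in \cite{QSZ},
\[
G(x)=\frac1l\sum_{j=\lfloor l/2\rfloor+1}^{\lfloor l/2\rfloor+l}D_{(j)}(x),\qquad
R(x)=\frac1n\sum_{i=1}^n\I_{\{G(x)\le G(X_i)\}} .
\]

\noindent{\bf (2) Edges:}
Draw an arc $i\to j$ if $X_j$ is one of the $\lceil k\rho(R(X_i))\rceil$ nearest neighbors of $X_i$. Put $w_{ij}=\I_{\{i\to j\}}\oplus\I_{\{j\to i\}}$, where $\oplus$ is either $+$ or $\max$. The constant in (\ref{e.old}) corresponds to $+$, and the simple undirected graph to $\max$. We treat both.

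\smallskip\noindent{\bf (3) Partitions:}
Fix a minimum cluster size $\delta\in(0,\frac12)$, and let
\[
J_n(\delta)=\min\{\mathcal R_n(A):A\subset V,\ \min(|A|,|\bar A|)\ge\delta n\}.
\]

Call $c$ a \emph{flat level} if $\mu\{f=c\}>0$, and call $x$ a \emph{flat point} if $f$ is constant near $x$. We assume the following throughout.
\begin{itemize}
\item[(A1)] $\Omega$ is a bounded connected open set with Lipschitz boundary. The density $f$ is continuous and positive on $\bar\Omega$, and $\lambda\in(0,1)$.
\item[(A2)] $k\to\infty$, $(k+l)/n\to0$ and $l/k\to\theta\in[0,\infty]$. Either $l$ is constant or $l\to\infty$.
\item[(A3)] If $l\to\infty$, there are finitely many flat levels $c$. Outside a closed $\mathcal H^{d-1}$-null set, each $\Omega\cap\partial\{f=c\}$ is locally a $C^1$ hypersurface with $f\le c$ on at least one side.
\end{itemize}
Every sequence with $k\to\infty$ and $k+l=o(n)$ has a subsequence satisfying (A2). Let $Z$ be the union of the boundaries in (A3), with $Z=\emptyset$ if $l$ is constant. It is closed in $\Omega$ and has volume zero.

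\subsection{Limiting Ranks}

For constant $l$, let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$, and set
\[
T=\frac1l\sum_{j=\lfloor l/2\rfloor+1}^{\lfloor l/2\rfloor+l}\Gamma_j^{1/d},\quad
H(t)=\int\PP\big(T\ge tf^{1/d}\big)\,d\mu,\quad U_x=H\big(Tf(x)^{-1/d}\big).
\]
For $l\to\infty$, let $W$ be white noise on $\R^d$, and set
\[
g(z)=\big((3/2)^{1/d}-\max\{|z|,2^{-1/d}\}\big)_+,\qquad \xi=g*W/\|g\|_2 .
\]
The Gaussian field $\xi$ is continuous, stationary and isotropic, with unit variance and finite range of dependence. With $\Phi$ the standard normal distribution function, define
\[
U_x(y)=p^-(x)+\big(p(x)-p^-(x)\big)\Phi(\xi(y)),\qquad U_x=U_x(0).
\]

\subsection{Rank Factors}\label{s.factors}

We define a factor $\bar\tau(x)$ for fixed surfaces and a factor $\tau(x)$ for optimal cuts. Put $\tau_0(t)=\frac{1\oplus1}2\rho(t)^{1+1/d}$ and $\gamma=\frac{d+1}{4\eta_{d-1}}$.

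\smallskip\noindent{\bf (1) Case $\theta=0$:}
With $U_x'$ an independent copy of $U_x$,
\[
\tau(x)=\bar\tau(x)=\tfrac12\,\E\big[\rho(U_x)^{1+\frac1d}\oplus\rho(U_x')^{1+\frac1d}\big].
\]

\noindent{\bf (2) Case $0<\theta<\infty$:}
Let $a(y)=\rho(U_x(\theta^{-1/d}y))^{1/d}$, and
\begin{align*}
K(y,z)&=\I_{\{|y-z|\le a(y)\}}\oplus\I_{\{|y-z|\le a(z)\}},\\
\mathcal E(\phi)&=\gamma\,\E\int K(0,z)\,|z_1+\phi(z)-\phi(0)|\,dz .
\end{align*}

\noindent{\bf (3) Case $\theta=\infty$:}
Let $a(y)=\rho(U_x(y))^{1/d}$, $b(y)=\tau_0(U_x(y))$, and
\[
\mathcal E(\phi)=\E\big[b(0)\,|e_1+\nabla\phi(0)|\big].
\]
In the last two cases a \emph{corrector} is a field $\phi=F(\psi_1*a,\dots,\psi_m*a)$, with $F$ smooth and $\psi_i\in C_c^\infty(\R^d)$. We set
\begin{equation}\label{e.cell}
\bar\tau(x)=\mathcal E(0),\qquad\tau(x)=\inf_\phi\mathcal E(\phi).
\end{equation}
This is a stationary analogue of the periodic cell problem of Chambolle and Thouroude \cite{CT}. We make one exception: if $x\in Z$ lies in the closure of $\{f<f(x)\}$, we set $\tau(x)=\tau_0(p^-(x))$. Finally, let
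\[
\bar\sigma=C_df^{1-\frac1d}\bar\tau,\qquad\sigma=C_df^{1-\frac1d}\tau .
\]

We have $\int_{|z|\le1}|z_1|dz=1/(2\gamma)$, and increments of correctors have mean zero. So for $l\to\infty$ Jensen's inequality gives
\begin{equation}\label{e.jensen}
\tau_0(p^-)\le\tau\le\bar\tau\le\tau_0(p).
\end{equation}
In all cases $\sigma$ is bounded between positive constants and is continuous off $Z$. If $\oplus$ is $+$, then $\bar\tau(x)=\E\rho(U_x)^{1+1/d}$ for every $\theta$.

\section{Analysis}

All proofs are in the Appendix. For a density value $c$, let $s_c=(l/(n\eta_dc))^{1/d}$ and $h_c=(k/(n\eta_dc))^{1/d}$. We begin with the ranks.

\begin{theorem}\label{t.rank}
Let $x_n\to x\in\Omega\setminus Z$ and $c=f(x)$. Then $R(x_n)\to U_x$ in law. If $l\to\infty$, the field $y\mapsto R(x_n+s_cy)$ converges in law to $U_x(\cdot)$, locally uniformly.
\end{theorem}

Next we consider fixed surfaces. A half-space is a special case.

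\begin{theorem}\label{t.fixed}
Let $E\subset\R^d$ be an open set with $C^2$ boundary $S$, such that $0<\mu(E)<1$ and $\mathcal H^{d-1}(S\cap(Z\cup\partial\Omega))=0$. If $d=1$, assume that $f$ has no flat level. Then, in probability,
\[
\mathcal R_n(V\cap E)\longrightarrow\frac{1}{\mu(E)(1-\mu(E))}\int_{S\cap\Omega}\bar\sigma\,d\mathcal H^{d-1}.
\]
The convergence is almost sure if $f$ has no flat level and $\min(k,l)/\log n\to\infty$.
\end{theorem}

If $l\to\infty$ and there is no flat level, then $\tau=\bar\tau=\tau_0(p)$ by (\ref{e.jensen}). So (\ref{e.old}) holds with empirical ranks, in every dimension, however slowly $k$ and $l$ grow.

Our main result concerns the minimum over all partitions. For a set $E$ of finite perimeter in $\Omega$, write $P_\sigma(E)=\int_\Omega\sigma\,d|D\I_E|$. This is the integral of $\sigma$ over the reduced boundary of $E$ in $\Omega$ \cite{AFP}.

\begin{theorem}\label{t.main}
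Let $d\ge2$. Then, in probability,
\[
J_n(\delta)\longrightarrow J(\delta):=\min_{\delta\le\mu(E)\le1-\delta}\ \frac{P_\sigma(E)}{\mu(E)(1-\mu(E))}.
\]
If $A_n$ attains $J_n(\delta)$, the bounded-Lipschitz distance from $\mu_n|_{A_n}$ to the set $\{\mu|_E:E\text{ attains }J(\delta)\}$ tends to zero in probability.
\end{theorem}

The last result says exactly where the two weights differ.

\begin{theorem}\label{t.gap}
Let $d\ge2$ and $x\in\Omega\setminus Z$. Then $\tau(x)<\bar\tau(x)$ if and only if $x$ is a flat point and $\theta>0$.
\end{theorem}

\section{Examples and Comments}

\noindent{\bf Ranks from one neighbor:}
For $l=1$ the variable $T^d$ is standard exponential, and
\[
U_x=\int e^{-T^df(x')/f(x)}\,\mu(dx'),\qquad \E U_x=\int\frac{f(x)}{f(x)+f(x')}\,\mu(dx').
\]
For each fixed $l$ the function $H$ is strictly decreasing on $(0,\infty)$, so $\tau(x)$ is strictly increasing in $f(x)$. Even these ranks therefore favor valleys. But $U_x$ approaches the uniform law as $\max f/\min f\to1$, so shallow valleys gain little. With $l\to\infty$ and no flat level, $\tau$ runs from $\tau_0(0)$ to $\tau_0(1)$ however shallow the valley is.

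\smallskip\noindent{\bf A flat valley floor:}
Let $\min f$ be a flat level of mass $m$, let $l\to\infty$, and let $\oplus$ be $+$. Inside the floor,
\[
\bar\tau=\frac{\rho(m)^{2+1/d}-\lambda^{2+1/d}}{(2+1/d)(\rho(m)-\lambda)} .
\]
Formula (\ref{e.old}) would give $\rho(m)^{1+1/d}$, which is too large by a factor tending to $2+1/d$ as $\lambda\to0$. For $l=k$, the choice made in the experiments of \cite{QSZ}, $\tau$ is smaller still. In particular, for uniform data and $l=k$, the minimum RatioCut is asymptotically below that of every admissible fixed surface by at least the factor $\tau/\bar\tau<1$.

\smallskip\noindent{\bf Scope:}
We study exact minimizers under the size constraint used in \cite{QSZ}. We do not treat the spectral relaxation, or the resampling that \cite{QSZ} uses to reduce the variance of $R$. We give no rates, and no closed form for the infimum in (\ref{e.cell}).

\section{Conclusions}

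We have identified the limits of fixed and optimal cuts on RMD graphs with empirical ranks. Without flat levels, the weight proposed in \cite{QSZ} governs the optimal partition as soon as $k$ and $l$ diverge. For fixed $l$ it is replaced by an explicit average. On flat regions the limit also depends on $l/k$, and fixed surfaces predict the optimal cost only when this ratio tends to zero.

\section*{Appendix: Proofs of Theorems}

We write ``whp'' for ``with probability tending to one''. Put $h=(k/n)^{1/d}$ and $\ell=((k+l)/n)^{1/d}$. For a function $u$ on $V$ define a measure $\C_n(u;\cdot)$ by
\[
\C_n(u;\zeta)=\frac1{2n^2h^{d+1}}\sum_{i,j}\zeta(X_i)\,w_{ij}\,|u(X_i)-u(X_j)|,\qquad\C_n(u)=\C_n(u;1).
\]
Identifying sets with indicators, $\mathcal R_n(A)=\C_n(A)/(\mu_n(A)\mu_n(\bar A))$. Let $\Lambda=(-1,1)^d$ and $\chi(y)=\prod_i(1-|y_i|)_+$. The integer translates of $\chi$ sum to one. Standard facts on $BV$ functions are taken from \cite{AFP}. We also use three facts about the sample.
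\begin{itemize}
\item[(F1)] On a set $O$, the sample with up to two points omitted is within total variation distance $3\mu(O)$ of a Poisson process of intensity $nf$. This follows from $d_{TV}(\mathrm{Bin}(m,q),\mathrm{Poi}(mq))\le q$ \cite{BH}.
\item[(F2)] If $\mu(O)\le\frac12$, the law of $V\cap O$ is at most an absolute constant times this Poisson law. Indeed, the density at an $m$-point configuration is $\PP(\mathrm{Poi}(n-n\mu(O))=n-m)/\PP(\mathrm{Poi}(n)=n)$, which is bounded by Stirling's formula.
\item[(F3)] By (A1) there is $M$ with $\mu(B(x,Mt))\ge8t^d$ for $x\in\Omega$ and $Mt\le\operatorname{diam}\Omega$. Out-degrees are at most $2k$, and Chernoff's bound gives
\[
\PP\big(D_{(2k)}(X_1)>tMh\mid X_1\big)\le e^{-kt^d/2},\qquad t\ge1 .
\]
\end{itemize}

\medskip\noindent\textbf{Proof of Theorem \ref{t.rank}:}

\noindent\emph{Step 1: ranks are nearly local.}
Let $H_n(t)=\frac1n\#\{i:G(X_i)\ge t\}$, so that $R=H_n\circ G$, and let $\bar H_n=\E H_n$. The function $\bar H_n$ is continuous, because the ordered distances from $X_1$ have a joint density.

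Given $X_1\ne X_2$, the values $G(X_1)$ and $G(X_2)$ are whp determined by the sample in two disjoint balls of radius $\sqrt\ell$. By (F1) and dominated convergence, $\operatorname{Var}H_n(t_n)\to0$ for every deterministic sequence $t_n$. Apply this at finitely many quantiles of $\bar H_n$ and use monotonicity. We get deterministic $\epsilon_n\to0$ such that
\begin{equation}\label{e.gc}
\sup_x|R(x)-\bar H_n(G(x))|\le\epsilon_n\quad\text{whp}.
\end{equation}
By (F1) we may now take the sample near $x$ to be Poisson.

\smallskip\noindent\emph{Step 2: constant $l$.}
The variables $n\eta_dc\,D_{(j)}(x_n)^d$ converge jointly in law to $\Gamma_j$. So $(n\eta_d)^{1/d}G(x_n)\to Tc^{-1/d}$ in law. Integrating over the position of $X_1$ gives $\bar H_n((n\eta_d)^{-1/d}t)\to H(t)$. This convergence is uniform, since the functions are monotone and $H$ is continuous. The claim follows from (\ref{e.gc}).

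\smallskip\noindent\emph{Step 3: $l\to\infty$.}
Let $N(y,t)$ count the points in $B(x_n+s_cy,s_ct)$, and let $\omega(v)=\min\{1,(\frac32-v)_+\}$. For any $x\in\Omega$, the law of large numbers gives $N(y,t)/l\to t^d$ locally uniformly, in probability. Write each distance $D_{(j)}$ as $\int_0^\infty\I_{\{D_{(j)}>t\}}dt$. Then, locally uniformly in $y$,
\begin{equation}\label{e.G}
\frac{G(x_n+s_cy)}{s_c}=\int_0^\infty\omega\Big(\frac{N(y,t)}l\Big)dt+O_P\Big(\frac1l\Big)\longrightarrow g_0:=\int_0^\infty\omega(t^d)\,dt .
\end{equation}
The error term absorbs a possible sample point at the center. Integrating over $X_1$ shows that $\bar H_n(g_0s_{c'})\to\mu\{f\le c'\}$ whenever $c'$ is not a flat level. Let $c'$ approach $c$ from both sides. For every $x\in\Omega$ we obtain, locally uniformly in $y$,
\begin{equation}\label{e.sandwich}
p^-(x)-o_P(1)\le\bar H_n(G(x_n+s_cy))\le p(x)+o_P(1).
\end{equation}
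This proves the theorem unless $x$ is a flat point.

Near a flat point the intensity is constant. Balls form a VC class, so the uniform central limit theorem in its Poisson form \cite[Sects.~2.5, 2.6, 3.5]{VW} gives
\[
\sqrt l\,\big(N(y,t)/l-t^d\big)\to\eta_d^{-1/2}\,W(B(y,t))
\]
in law, uniformly on bounded sets of $(y,t)$. The function $\omega$ is Lipschitz, with slope $-1$ on $(\frac12,\frac32)$ and $0$ elsewhere. Its linearization in (\ref{e.G}) is exact outside a set of $t$ of length $O_P(l^{-1/2})$. Also $\int_{\{1/2<t^d<3/2\}}W(B(y,t))dt=g*W(y)$. Hence, with $\varsigma=\eta_d^{-1/2}\|g\|_2$,
\begin{equation}\label{e.clt}
\sqrt l\,\big(g_0-G(x_n+s_c\,\cdot)/s_c\big)\to\varsigma\xi
\end{equation}
in law, locally uniformly.

Almost every point of $\{f=c\}$ is flat. Integrate over $X_1$, using (\ref{e.clt}) on this set and (\ref{e.G}) off it. This gives
\[
\bar H_n\big(s_c(g_0-\varsigma t/\sqrt l)\big)\to\mu\{f<c\}+\mu\{f=c\}\Phi(t),
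\]
locally uniformly in $t$ by monotonicity. Combine this with (\ref{e.clt}) and (\ref{e.gc}). \qed

\medskip\noindent\textbf{Proof of Theorem \ref{t.fixed}:}

We integrate along normals as in \cite{Maier,QSZ}, and compute two moments from local limits as in \cite{PY}. It suffices to show $\C_n(E)\to\int_{S\cap\Omega}\bar\sigma$. By (F3), arcs longer than $Mh$ contribute in expectation at most
\[
\frac2h\,\E\exp\Big(-\frac k2\max\Big\{1,\frac{\operatorname{dist}(X_1,S)}{Mh}\Big\}^d\Big)\longrightarrow0 .
\]
Delete them. Let $\mathbf n$ be the unit normal of $S$. For $x\in S$ put
\[
x_n=x+th\mathbf n(x),\qquad Y_n(x,t)=h^{1-d}\,\C_n\big(E;\chi((\cdot-x_n)/h)\big).
\]
Since $\int\chi=1$, normal coordinates give
\[
\C_n(E)=(1+O(h))\int_S\int_{-C}^{C}Y_n(x,t)\,dt\,d\mathcal H^{d-1}(x),\qquad C=M+\sqrt d .
\]
Only a bounded part of $S$ contributes. We have $Y_n\le(N/k)^2$, where $N$ counts the points within $Ch$ of $x_n$. So all moments of $Y_n$ are uniformly bounded.

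If $x\notin\bar\Omega$, then $Y_n=0$ eventually. If $x\in\Omega\setminus Z$, Lemma~\ref{l.local} below shows that $Y_n(x,t)$ converges in law to the corresponding cut $Y(x,t)$ of the tangent half-space in the limit graph. That graph is stationary and isotropic. A segment with increment $z$ crosses a hyperplane with normal $\mathbf n$ for a set of offsets of length $|z\cdot\mathbf n|$. With the normalization (\ref{e.norm}) this gives $\int\E Y(x,t)dt=\bar\sigma(x)$.

Limits at distinct points of $S$ are independent. For $d\ge2$ the diagonal of $S\times S$ is null, and for $d=1$ the limits are deterministic. By dominated convergence, $\E\C_n(E)$ tends to $\int_{S\cap\Omega}\bar\sigma$ and $\E\C_n(E)^2$ tends to its square. This proves convergence in probability.

Now suppose that $\min(k,l)\gg\log n$ and there is no flat level. Apply Chernoff's bound and the Borel--Cantelli lemma to the counts in all grid cubes of side $\epsilon h$ or $\epsilon(l/n)^{1/d}$, for rational $\epsilon>0$. Almost surely, no arc is eventually longer than $Mh$, $N/k$ is uniformly bounded, and the laws of large numbers in (\ref{e.G}) and Lemma~\ref{l.local} hold uniformly on compact subsets of $\Omega$. By the Glivenko--Cantelli theorem for $f(X_i)$, also $R\to p$ uniformly on such sets. So on one event of probability one, $Y_n(x,t)\to Y(x,t)$ boundedly for all $x\in S\cap\Omega$ and all $t$. Dominated convergence gives the last claim. \qed

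\medskip\noindent\textbf{Proof of Theorem \ref{t.main}:}

For now define $J(\delta)$ as an infimum.

\smallskip\noindent\emph{Step 1: lower bound.}
Define the \emph{pruned graph} by using the ranks
\[
R_i^-=\big(\bar H_n(G(X_i))-\epsilon_n\big)_+\,\I_{\{D_{(2l)}(X_i)\le M\ell\}}
\]
and deleting arcs longer than $Mh$. By (\ref{e.gc}) it is whp a subgraph of the RMD graph. It is also defined for a Poisson sample, and its weights at $X_i$ depend only on the points within $2M\ell$ of $X_i$. In this step $\C_n$ refers to the pruned graph. Let $\nu_n=f^{-1}\mu_n$, which tends to Lebesgue measure on $\Omega$.

Fix $x\in\Omega$ and a small $\kappa>0$, and take $q$ from Lemma~\ref{l.coarse}. Lemma~\ref{l.good} gives a scale $r\to0$, with $r>2M\ell$, and a ball $O$ around $x$ with the following property. For large $n$, each point of $O$ is bad, in the sense defined before Lemma~\ref{l.coarse} with $\sigma_0=\sigma(x)$, with Poisson probability at most $q$. Otherwise a sequence of points tending to $x$ would contradict Lemma~\ref{l.good}. Shrink $O$ so that (F2) applies to a neighborhood of it. Then Lemma~\ref{l.coarse} applies on $O$ to the actual sample.

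For each $\kappa=1/j$ and rational $t>0$, countably many of these balls, centered in $\{\sigma\ge t\}$, cover that set. So every subsequence has a further one along which, almost surely, all the corresponding conclusions hold, $\mu_n\to\mu$, and the pruned graph is eventually a subgraph.

On this event let $\C_n(A_n)$ be bounded. Extract vague limits $\nu_n|_{A_n}\to u\,dx$ and $\C_n(A_n;\cdot)\to\beta$ on $\Omega$, and let $E=\{u>\frac12\}$. On $\{\sigma\ge t\}$ we have $|u-\I_E|\le C\kappa$ and $t|D\I_E|\le(1+C\kappa^{1/d})\beta$. As $\kappa$ and $t$ are arbitrary, $u=\I_E$ and $\sigma|D\I_E|\le\beta$. No mass of $\mu_n$ escapes to $\partial\Omega$. Hence along the extracted sequence
\begin{equation}\label{e.liminf}
\mu_n|_{A_n}\to\mu|_E,\qquad\liminf\C_n(A_n)\ge P_\sigma(E).
\end{equation}
The size constraint passes to the limit, so $J_n(\delta)\ge J(\delta)-o_P(1)$.

\smallskip\noindent\emph{Step 2: approximating a competitor.}
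Let $E$ nearly attain $J(\delta)$. After adding or removing a small ball we may assume $\delta<\mu(E)<1-\delta$. We claim that for each $\epsilon>0$ there is a continuous piecewise affine $u$ with
\begin{equation}\label{e.approx}
\int|u-\I_E|\,d\mu<\epsilon^2,\qquad\int_\Omega\sigma|\nabla u|\le P_\sigma(E)+\epsilon .
\end{equation}
Let $\sigma^*$ equal $\sigma$ off $Z$ and $\sup\sigma$ on $Z$. It is upper semicontinuous.

Near a regular point $x$ of $Z$, the function $f-f(x)$ is negative, zero or positive throughout each side. By (A3) some side is not positive. Choose a negative side if there is one, and otherwise a zero side. By the definition of $\tau$ on $Z$, $\sigma$ tends to $\sigma(x)$ from the chosen side.

Take finitely many disjoint compact pieces of $Z$, each inside one $C^1$ graph, that carry all but an arbitrarily small part of $|D\I_E|(Z)$. Let $\Psi_t$ be the flow of a smooth field, compactly supported in $\Omega$, that crosses each piece toward its chosen side. As $t\downarrow0$, $\sigma^*\circ\Psi_t\to\sigma$ on the pieces and off $Z$. So for small $t$,
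\[
\int\sigma^*\,d|D\I_{\Psi_tE}|\le(1+O(t))\int\sigma^*\circ\Psi_t\,d|D\I_E|\le P_\sigma(E)+\epsilon/2 .
\]
Now approximate $\I_{\Psi_tE}$ strictly in $BV(\Omega)$ by piecewise affine functions. Their gradient measures $|\nabla u|dx$ converge weakly, with convergence of total mass. Upper semicontinuity of $\sigma^*\ge\sigma$ gives (\ref{e.approx}).

\smallskip\noindent\emph{Step 3: adapting it to the ranks.}
Now $\C_n$ refers to the RMD graph. We construct uniformly Lipschitz functions $u_n$, tending uniformly to $u$, with
\begin{equation}\label{e.limsup}
\limsup\E\,\C_n(u_n)\le\int_\Omega\sigma|\nabla u|+\epsilon .
\end{equation}
If $\theta=0$, take $u_n=u$. Otherwise consider the finitely many open sets obtained by intersecting the interior of a simplex on which $\nabla u\ne0$ with the flat points of one level $c$. On each, choose a smooth compactly supported cutoff $0\le\zeta\le1$ and a nearly optimal corrector in (\ref{e.cell}). Rotate the corrector from $e_1$ to the direction of $\nabla u$, multiply it by $|\nabla u|$, and call the result $\phi$.

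Let $t_n=h_c$ if $\theta<\infty$, and $t_n=s_c$ if $\theta=\infty$. Let $\phi_n$ be given by the formula for $\phi$, with $a(y)$ replaced by $\rho(R(t_ny))^{1/d}$. Each derivative of $\phi_n$ has a deterministic bound. Obtain $u_n$ by adding all the terms $t_n\zeta(x)\phi_n(x/t_n)$ to $u$.

By (F3), arcs longer than $Mh$ contribute $o(1)$ to $\E\C_n(u_n)$. Delete them, and write
\[
\C_n(u_n)=\int h^{-d}\,\C_n\big(u_n;\chi((\cdot-x)/h)\big)\,dx .
\]
As in the previous proof, the integrand has bounded moments. For almost every $x\in\Omega$, Theorem~\ref{t.rank} shows that $(u_n(x+h_cy)-u_n(x))/h_c$, with $c=f(x)$, converges in law to
\[
\nabla u(x)\cdot y+\zeta(x)(\phi(y)-\phi(0))\quad\text{or}\quad(\nabla u(x)+\zeta(x)\nabla\phi(0))\cdot y,
\]
for $\theta<\infty$ and $\theta=\infty$ respectively. The convergence is locally uniform and joint with that of Lemma~\ref{l.local}.

Outside the chosen open sets, the mean of the integrand thus tends to $\bar\sigma|\nabla u|=\sigma|\nabla u|$. Inside them, convexity of $\mathcal E$ bounds its limit by $((1-\zeta)\bar\sigma+\zeta(\sigma+\epsilon'))|\nabla u|$, where $\epsilon'$ is as small as we wish. Taking $\zeta=1$ off a set of small volume proves (\ref{e.limsup}).

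\smallskip\noindent\emph{Step 4: conclusion.}
We have $\C_n(u_n)=\int\C_n(\{u_n>t\})dt$. So for some $t\in[\epsilon,1-\epsilon]$, the set $A=V\cap\{u_n>t\}$ satisfies $\C_n(A)\le\C_n(u_n)/(1-2\epsilon)$. Also
\[
\mu_n(A\triangle E)\le\epsilon^{-1}\int|u_n-\I_E|\,d\mu_n\le\epsilon\quad\text{whp}.
\]
For small $\epsilon$ this set is whp admissible.

Hence for each $\eta>0$ there are $Y_n\ge0$, constant multiples of $\C_n(u_n)$, with $J_n(\delta)\le Y_n$ whp and $\limsup\E Y_n\le J(\delta)+\eta$. Step~1 gives $\E(J(\delta)-Y_n)_+\to0$. Therefore $\limsup\E(Y_n-J(\delta))_+\le\eta$, and Markov's inequality yields $J_n(\delta)\to J(\delta)$ in probability.

Finally apply (\ref{e.liminf}) to minimizers, along subsequences where this convergence is almost sure. Every limit is $\mu|_E$ for a set $E$ attaining $J(\delta)$. This proves attainment and the last assertion. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{t.gap}:}

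If $\theta=0$, equality holds by definition. If $\theta>0$ and $x$ is not flat, it follows from (\ref{e.jensen}). Let $x$ be flat and $\theta>0$, and suppose $\tau=\bar\tau$. Then $\frac d{dt}\mathcal E(t\phi)|_{t=0}=0$ for every corrector $\phi$.

If $\theta=\infty$, this says $\E[b(0)\partial_1\phi(0)]=0$. By Step~3 of Lemma~\ref{l.hom}, the field $be_1$ is divergence free, so $b$ is constant in the direction $e_1$. This is impossible, since $b(0)$ is not deterministic and $b$ has finite range of dependence.

If $\theta<\infty$, stationarity shows that the derivative is $-2\gamma\E[\phi(0)\Delta]$, where
\[
\Delta=\int K(0,z)\sgn(z_1)\,dz .
\]
The variables $\phi(0)$ are dense among integrable functions of $a$, so $\Delta=0$ almost surely.

Now $\Delta$ depends only on $\xi$ in a fixed closed ball $B$. For the path $\xi(y)=y_1$, the function $a$ is strictly increasing in $y_1$. If $z_1>0$ and $z^*$ is the reflection of $z$ in $\{z_1=0\}$, then $K(0,z)\ge K(0,z^*)$. The inequality is strict on the nonempty open set $\{a(0)<|z|<a(z)\}$. So $\Delta>0$ at this path. By dominated convergence, $\Delta>0$ on a neighborhood of it in $C(B)$.

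It remains to see that $\xi$ has full support in $C(B)$. The support of a centered Gaussian law is a closed subspace. If it were proper, some nonzero signed measure $m$ on $B$ would satisfy $\int\xi\,dm=0$ almost surely, that is, $g*m=0$. But the Fourier transforms of $g$ and $m$ are nonzero entire functions. Thus $\PP(\Delta>0)>0$, a contradiction. \qed

\medskip
We now prove the four lemmas used above. The first describes the graph on the scale of one edge. For $v=(y,a)$ and $v'=(y',a')$ write
\[
K(v,v')=\I_{\{|y-y'|\le a\}}\oplus\I_{\{|y-y'|\le a'\}} .
\]

\begin{lemma}\label{l.local}
Let $x_n\to x\in\Omega\setminus Z$ and $c=f(x)$. Put $v_i=(y_i,a_i)$, where $y_i=(X_i-x_n)/h_c$ and $h_ca_i$ is the length of the longest arc out of $X_i$. Then $w_{ij}=K(v_i,v_j)$. The measure $\pi_n=\frac{\eta_d}k\sum_i\delta_{v_i}$ converges in law, on bounded sets of $y$, to $\pi=dy\,\pi_y(da)$, where
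\[
\pi_y=\begin{cases}\text{the law of }\rho(U_x)^{1/d},&\theta=0,\\ \delta_{a(y)},&0<\theta<\infty,\\ \delta_{a(0)},&\theta=\infty.\end{cases}
\]
For $\theta>0$ the convergence is joint with that of the rank field. Limits at distinct points $x$ are independent. The same holds for the pruned graph and for Poisson samples.
\end{lemma}

\begin{proof}
By (\ref{e.gc}) and (F1) we may use a Poisson sample and the ranks $\bar H_n(G(X_i))$. This also gives independence at distinct points. The truncations in the pruned graph whp affect no point of a bounded window.

As $k\to\infty$, the $y$-marginal of $\pi_n$ tends to Lebesgue measure in probability, hence uniformly over balls in a bounded set. Therefore $a_i-\rho(\bar H_n(G(X_i)))^{1/d}\to0$ uniformly on bounded windows. For $\theta>0$ the claim now follows from Theorem~\ref{t.rank}, since $h_c/s_c\to\theta^{-1/d}$.

For $\theta=0$ take $\zeta\in C_c(\R^d)$ and $F\in C[0,1]$, and consider
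\[
\frac{\eta_d}k\sum_i\zeta(y_i)F\big(\bar H_n(G(X_i))\big).
\]
Since $s_c\ll h_c$, the statistics at two fixed positions $y\ne y'$ are whp determined by disjoint balls. By Theorem~\ref{t.rank} the two ranks converge to independent copies of $U_x$. By Mecke's formula, the mean of the sum tends to $\E F(U_x)\int\zeta$ and its second moment tends to the square of this. The diagonal terms contribute $O(1/k)$. \qed
\end{proof}

The kernel $K$ is continuous $\pi\otimes\pi$-almost everywhere, because spheres have volume zero. So cuts pass to the limit. Their normalization is
\begin{equation}\label{e.norm}
h_c^{1-d}\,\C_n(u;\zeta)=C_dc^{1-\frac1d}\,\gamma\iint\zeta(y)K(v,v')|u(v)-u(v')|\,\pi_n(dv)\pi_n(dv'),
\end{equation}
with $u$ and $\zeta$ read in the new coordinates on the right.

\medskip
The second lemma passes from estimates in small boxes to a bound for all partitions. It uses block coarse graining in the tradition of \cite{Pis,Cerf}; see \cite{BP2} for related arguments on point clouds.

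Let $2c_d$ be a relative isoperimetric constant of $\Lambda$, so that
\begin{equation}\label{e.iso}
|D\I_E|(\Lambda)\ge2c_d\min\{|\Lambda\cap E|,|\Lambda\setminus E|\}^{1-1/d}.
\end{equation}
\emph{Rescaling by $r$} means dividing lengths by $r$, the measure $\nu_n$ by $r^d$, and $\C_n$ by $r^{d-1}$. Fix $\sigma_0,\kappa>0$. A point $z$ is \emph{good at scale $r$} if the following hold after moving $z$ to the origin and rescaling by $r$. Otherwise it is \emph{bad}.
\begin{itemize}
\item[(G1)] On each of the $2^d$ unit cubes of $\Lambda$, the $\nu_n$-integrals of $1$ and of $\nabla\chi$ are within $\kappa$ of their Lebesgue integrals.
\item[(G2)] $|\int_A\nabla\chi\,d\nu_n|\le\C_n(A;\chi)/\sigma_0+\kappa$ for every vertex set $A$.
\item[(G3)] $\C_n(A;\Lambda)\ge c_d\sigma_0\kappa^{1-1/d}$ whenever $\min\{\nu_n(\Lambda\cap A),\nu_n(\Lambda\setminus A)\}>\kappa$.
\end{itemize}
Adding edges preserves goodness.

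\begin{lemma}\label{l.coarse}
Let $d\ge2$. There is $C=C(d)$, and for each small $\kappa$ there is $q>0$, with the following property. Suppose $\nu_n\to dx$ vaguely in probability on an open set $O$, and $r=r_n\to0$. Suppose that for large $n$ the law of the set of bad points of $r\mathbb Z^d\cap O$ is at most a constant times a law under which
\begin{itemize}
\item[(i)] each point is bad with probability at most $q$, and
\item[(ii)] the states on sets at $\ell^\infty$-distance at least $4r$ are independent.
\end{itemize}
Then every subsequence has a further one along which the following holds almost surely. If $(u\,dx,\beta)$ is a vague limit point of $(\nu_n|_{A_n},\C_n(A_n;\cdot))$ on an open set $O'\subset O$, for any vertex sets $A_n$, then $E=\{u>\frac12\}$ satisfies
\[
|u-\I_E|\le C\kappa\ \text{ a.e.},\qquad\sigma_0|D\I_E|\le(1+C\kappa^{1/d})\beta\quad\text{on }O'.
\]
\end{lemma}

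\begin{proof}
Call the lattice points \emph{sites} and the lattice cubes of side $r$ \emph{cells}. Two sites are adjacent if they are corners of one cell. Let $N=\lceil\log^2r\rceil$.

\smallskip\noindent\emph{Step 1: bad sites are sparse.}
At most $C^j$ connected sets of $j$ sites contain a given site. Under the reference law, $j$ given sites are all bad with probability at most $q^{j/4^d}$. For small $q$ and each rational open cube $Q\Subset O$, the following therefore hold whp.
\begin{itemize}
\item[(a)] Every connected set of $j\ge N$ sites in $Q$ has at most $\kappa j$ bad sites.
\item[(b)] At most $\kappa|Q|r^{-d}$ sites of $Q$ lie within $j$ steps of a connected set of $j$ bad sites, for some $1\le j<N$.
\end{itemize}
Indeed, (a) fails with probability $O(r^{-d})\sum_{j\ge N}(2C)^jq^{\kappa j/4^d}\to0$. In (b), a given site qualifies with probability at most $\sum_j(2j+1)^dC^jq^{j/4^d}\le\kappa/2$, and the count has variance $O(r^{-d}N^d)$.

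Both statements transfer to the actual law. Pass to a subsequence along which, almost surely, they hold eventually for every $Q$, and $\nu_n\to dx$. The rest of the proof is deterministic.

\smallskip\noindent\emph{Step 2: coloring.}
Fix a rational cube $Q\Subset O'$ and write $A=A_n$. Along the sequence defining $(u,\beta)$, the values $\C_n(A;Q)$ are bounded. Use only sites with $\Lambda_z:=z+r\Lambda\subset Q$.

A good site is \emph{pure} of color $0$ if $\nu_n(\Lambda_z\cap A)\le\kappa r^d$, and pure of color $1$ if $\nu_n(\Lambda_z\setminus A)\le\kappa r^d$. Other good sites are \emph{mixed}. By (G1), adjacent pure sites have the same color. By (G3), the number $m$ of mixed sites satisfies
\begin{equation}\label{e.mixed}
\kappa\,m\,r^{d-1}\le C\kappa^{1/d}\,\C_n(A;Q)/\sigma_0 .
\end{equation}

A \emph{cluster} is a connected component of the non-pure sites. It is \emph{large} if it has at least $N$ sites. By (a), the large clusters together contain at most $2\kappa m$ bad sites, and at most $2m$ sites. A cluster is \emph{small} if it is not large and avoids the outermost layer of sites. The remaining clusters lie within $O(Nr)\to0$ of $\partial Q$.

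The \emph{hull} of a small cluster consists of the sites that cannot be joined to infinity by an axis-parallel lattice path avoiding the cluster. A site outside the hull and adjacent to it is adjacent to the cluster, as one sees by following a path along the edges of their common cell. For the same reason, two hulls are either nested, or disjoint and non-adjacent.

We use Kesten's lemma \cite[Theorem~4]{Tim}: for a finite connected set of sites, the sites adjacent to it and outside its hull form a connected set. For a small cluster these sites are pure, so they share one color. Give that color to every site of each maximal hull. Pure sites outside the hulls keep their color, and all other sites are uncolored. Now adjacent colored sites agree, and no hull is adjacent to an uncolored site. Let $E_n$ be the union of the cells with a corner of color $1$.

\smallskip\noindent\emph{Step 3: $E_n$ approximates $A$.}
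Let $Q'\Subset Q$ be a rational cube. We count its sites that are non-pure or lie in a hull. Large clusters, and hulls of small clusters containing a mixed site, account for $O(mN^d)=o(r^{-d})$ of them. By (b), the other hulls account for at most $\kappa|Q'|r^{-d}$.

A cell with a pure corner outside the hulls has $\nu_n$-mass at least $(1-\kappa)r^d$. In it, the $\nu_n$-mass of $A$ and the volume of $E_n$ differ by at most $2\kappa r^d$. Since $\nu_n(Q')\to|Q'|$, the rest of $Q'$ has mass and volume at most $C\kappa|Q'|+o(1)$. Hence
\[
\big|\nu_n(A\cap Q')-|E_n\cap Q'|\big|\le C\kappa|Q'|+o(1).
\]
All corners of a boundary face of $E_n$ are uncolored. So $E_n$ has perimeter at most $Cmr^{d-1}=O(1)$ in $Q'$, and a subsequence converges in $L^1(Q)$ to a set $E'$. Lebesgue differentiation gives $|u-\I_{E'}|\le C\kappa$ almost everywhere. For small $\kappa$ this forces $E'=E\cap Q$.

\smallskip\noindent\emph{Step 4: the sharp constant.}
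Define a measure $\alpha$ cell by cell. If the cell has a colored corner, $\alpha$ is that color times Lebesgue measure. If it has no colored corner but has a good one, $\alpha=\nu_n|_A$. Otherwise $\alpha=0$. On compact subsets of $Q$, $\alpha$ differs from $\I_{E_n}dx$ by total mass $O(mr^d)\to0$.

Let $\chi_z=\chi((\cdot-z)/r)$ and $I_z=\int\nabla\chi_z\,d\alpha$. If $z$ is colored, then $I_z=0$. In all cases $|I_z|\le Cr^{d-1}$. If $z$ is mixed and uncolored, its colored neighbors are pure with their original colors. So (G1) and (G2) give
\[
|I_z|\le\Big|\int_A\nabla\chi_z\,d\nu_n\Big|+C\kappa r^{d-1}\le\C_n(A;\chi_z)/\sigma_0+C\kappa r^{d-1}.
\]
Let $\varphi\in C_c^\infty(Q;\R^d)$ with $|\varphi|\le1$. Uncolored bad sites in its support lie in large clusters, so there are at most $2\kappa m$ of them. By (\ref{e.mixed}),
\[
\sum_z\varphi(z)\cdot I_z\le\C_n(A;Q)/\sigma_0+C\kappa mr^{d-1}\le(1+C\kappa^{1/d})\,\C_n(A;Q)/\sigma_0 .
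\]
The function $\sum_z\varphi(z)\cdot\nabla\chi_z$ is the divergence of the multilinear interpolant of $\varphi$, so it equals $\operatorname{div}\varphi+O(r)$. The left side therefore tends to $\int_E\operatorname{div}\varphi$. Taking the supremum over $\varphi$ gives $\sigma_0|D\I_E|(Q)\le(1+C\kappa^{1/d})\beta(\bar Q)$. Exhausting open cubes from inside and differentiating measures gives the claim. \qed
\end{proof}

The last two lemmas verify goodness. They use the continuum energy $\C_\infty$ of the limit model at $x$. For $\theta<\infty$ and $0\le u\le1$, writing $u=u(v)$ and $u'=u(v')$, let
\[
\C_\infty(u;\zeta)=\gamma\iint\zeta(y)K(v,v')\big[u(1-u')+u'(1-u)\big]\,\pi(dv)\pi(dv').
\]
This is the usual relaxation of cuts on dense graphs \cite{BCD}. The bracket is at least $|u-u'|$. For $\theta=\infty$ we allow only $u=\I_E$, and let $\C_\infty(u;\zeta)=\int\zeta b\,d|D\I_E|$. In integrals over $y$ alone, $u$ is first averaged over $\pi_y$.

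\begin{lemma}\label{l.good}
Let $d\ge2$, $x\in\Omega$, $c=f(x)$, $\sigma_0=\sigma(x)$ and $\kappa,q>0$. Let $r=Lh_c$ if $\theta<\infty$, and $r=Ls_c$ if $\theta=\infty$. For all large integers $L$ and all sequences $x_n\to x$, the pruned graph of a Poisson sample satisfies
\[
\limsup_n\PP(x_n\text{ is bad at scale }r)<q .
\]
\end{lemma}

\begin{proof}
Condition (G1) holds whp by the law of large numbers. First let $x\notin Z$.

\smallskip\noindent\emph{Step 1: the limit model.}
Let $\mathcal B_L$ be the event that, after rescaling the limit model by $L$, some $u$ satisfies
\[
\Big|\int u\nabla\chi\Big|\ge\C_\infty(u;\chi)/\tau+\kappa,
\]
or satisfies both $\min\{\int_\Lambda u,\int_\Lambda(1-u)\}\ge\kappa$ and $\C_\infty(u;\Lambda)\le c_d\tau\kappa^{1-1/d}$.

Suppose $\mathcal B_L$ occurs for infinitely many $L$. The corresponding energies are locally bounded in $\Lambda$. Lemma~\ref{l.hom} then gives a set $E$ that either violates (\ref{e.iso}) or has $|\int_E\nabla\chi|\ge\int_\Lambda\chi\,d|D\I_E|+\kappa$. Integration by parts rules out the latter. So $\PP(\mathcal B_L)\to0$.

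By Fatou's lemma it now suffices to show the following. Along a further subsequence of any subsequence, there is a coupling under which, almost surely, $\mathcal B_L$ occurs whenever (G2) or (G3) fails infinitely often.

\smallskip\noindent\emph{Step 2: $\theta<\infty$.}
By Lemma~\ref{l.local} and Skorokhod's theorem we may assume $\pi_n\to\pi$ almost surely. If $A_n$ violates (G2) or (G3), extract a limit $\pi_n|_{A_n}\to u\pi$ with $0\le u\le1$. By (\ref{e.norm}) the cut is bilinear in $\pi_n|_{A_n}$ and $\pi_n|_{\bar A_n}$. So the cut measures, rescaled by $h_c$, converge vaguely to $C_dc^{1-1/d}\C_\infty(u;\cdot)$. Thus $\mathcal B_L$ occurs.

This argument also covers the graph $\mathcal G^t$ obtained by replacing all $R_i^-$ by a constant $t\in[0,1]$. For it we use the scale $Lh_c$ and $\sigma_0=C_dc^{1-1/d}\tau_0(t)$, whatever $l$ is. Its limit is the model for $\theta=0$ with $U_x=t$.

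\smallskip\noindent\emph{Step 3: $\theta=\infty$.}
Move $x_n$ to the origin and rescale by $s_c$. By the proof of Theorem~\ref{t.rank} we may couple so that, almost surely, $R_i^-$ differs from $U_x(\cdot)$ at the same point by $o(1)$, uniformly on bounded sets.

Here $h_c/s_c\to0$, and Step~2 holds for every sequence of centers tending to $x$. So Lemma~\ref{l.coarse} applies to $\mathcal G^t$ on $L\Lambda$, for each rational $t$ and arbitrarily small values of its parameter $\kappa$. Pass to a subsequence on which all these conclusions hold almost surely.

Sets $A_n$ violating (G2) or (G3) have locally bounded cuts in $L\Lambda$. Let $(u,\beta)$ be a limit point. The pruned graph contains $\mathcal G^0$, so $u=\I_E$ and $\beta\ge C_dc^{1-1/d}\tau_0(0)|D\I_E|$. On compact subsets of $\{U_x(\cdot)>t\}$ it eventually contains $\mathcal G^t$. So on that open set the bound holds with $\tau_0(t)$. Varying $t$ gives $\beta\ge C_dc^{1-1/d}\,b\,|D\I_E|$. Thus $\mathcal B_L$ occurs.

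\smallskip\noindent\emph{Step 4: $x\in Z$.}
Lowering ranks only removes edges, so we may do so freely. If $x$ is in the closure of $\{f<c\}$, use the ranks $\min\{R_i^-,p^-(x)\}$. By (\ref{e.sandwich}), Lemma~\ref{l.local} and Steps 1--3 apply with the constant limiting rank $p^-(x)$.

Otherwise $f\ge c$ near $x$. There, retain each point independently with probability $c/f$, and compute $G$ from the retained points only. The vertex set and $\bar H_n$ are unchanged. This increases $G$ and lowers the ranks. The retained process has constant intensity $nc$, so (\ref{e.clt}) holds, and the same steps apply with the limiting field $U_x(\cdot)$. In both cases the resulting factor is $\tau(x)$ as defined in Sect.~\ref{s.factors}. \qed
\end{proof}

It remains to homogenize $\C_\infty$. For general results on random surface energies and on random quadratic convolution energies see \cite{CDSZ,BP1}. We give a direct proof by calibration, following ideas from \cite{CT} and, for nonlocal energies, \cite{Pag}. The compactness argument is in the manner of \cite{AB}.

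\begin{lemma}\label{l.hom}
Almost surely the following holds. Let $L\to\infty$ along a sequence, and suppose that the measures $\C_\infty(u_L;\cdot)$, rescaled by $L$, converge vaguely on $\Lambda$ to $\beta$. Then a subsequence of $u_L(L\,\cdot)$ converges in $L^1(\Lambda)$ to an indicator $\I_E$, and $\beta\ge\tau|D\I_E|$.
\end{lemma}

\begin{proof}
\emph{Step 1: compactness.}
For $\theta=\infty$ this is $BV$ compactness, since $b\ge\tau_0(0)$. For $\theta<\infty$ let $\psi$ be a smooth probability density supported in $B(0,\lambda^{1/d})$, and let $\tilde u(y)=\int\psi(y-y')u'\,\pi(dv')$. Since $K\ge1$ when $|y-y'|\le\lambda^{1/d}$,
\[
|\nabla\tilde u|+|u-\tilde u|+\min\{\tilde u,1-\tilde u\}\le C\int K(v,v')\big[u(1-u')+u'(1-u)\big]\pi(dv').
\]
After rescaling, $\tilde u_L$ is thus locally bounded in $BV$, and the last two terms on the left have local integrals $O(1/L)$. So along a subsequence
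\[
L^{-d}\int_{L\Lambda}|u_L(v)-\I_E(y/L)|\,\pi(dv)\to0
\]
for a set $E$ of locally finite perimeter.

It now suffices to find a deterministic vector $\bar{\mathbf j}$ with $\bar{\mathbf j}\cdot e_1=\tau$ such that, almost surely, all such limits satisfy $\beta\ge\bar{\mathbf j}\cdot D\I_E$. By isotropy the same then holds for a countable dense set of rotations of $\bar{\mathbf j}$, and $|\bar{\mathbf j}|\ge\tau$ gives the lemma.

\smallskip\noindent\emph{Step 2: $\theta<\infty$.}
We construct a stationary antisymmetric flow $\Theta(v,v')$ with
\[
|\Theta|\le K,\qquad\int\Theta(v,v')\pi(dv')=0,
\]
such that the flux $\mathbf j(v)=\gamma\int\Theta(v,v')(y'-y)\pi(dv')$ has mean $\bar{\mathbf j}$ with $\bar{\mathbf j}\cdot e_1=\tau$.

For $\theta=0$ take $\Theta=K\sgn(y_1'-y_1)$. For $\theta>0$ we write $\Theta(y,y')$, since $a$ is determined by $y$. By (\ref{e.cell}), $\tau/\gamma$ is the distance in $L^1(K(0,z)\,dz\,d\PP)$ from $z_1$ to the linear space of increments $\phi(z)-\phi(0)$. The Hahn--Banach theorem gives $\Theta(0,z)$, a function of $z$ and the field $a$, with $|\Theta|\le K$ and
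\[
\gamma\,\E\int\Theta(0,z)z_1\,dz=\tau,\qquad\E\int\Theta(0,z)(\phi(z)-\phi(0))\,dz=0
\]
for all correctors. Extend $\Theta$ by stationarity and replace it by its antisymmetric part. Both identities are preserved. The second now reads $\E[\phi(0)\int\Theta(0,z)dz]=0$. The variables $\phi(0)$ are dense in $L^1$, so $\int\Theta(0,z)dz=0$ almost surely.

For $0\le\zeta\in C_c^\infty(\Lambda)$ and $\zeta_L=\zeta(\cdot/L)$, these properties give
\begin{align*}
\C_\infty(u_L;\zeta_L)&\ge\gamma\iint\zeta_L(y)\,\Theta(v,v')\,(u_L'-u_L)\,d\pi\,d\pi\\
&=-\gamma\iint\big(\zeta_L(y')-\zeta_L(y)\big)\Theta(v,v')\,u_L\,d\pi\,d\pi\\
&=-\frac1L\int u_L(v)\,\nabla\zeta(y/L)\cdot\mathbf j(v)\,\pi(dv)+O(L^{d-2}).
\end{align*}
The flux is bounded. By the ergodic theorem its $\pi_y$-average, evaluated at $Ly$, tends weakly-$*$ to $\bar{\mathbf j}$ almost surely. Multiply by $L^{1-d}$ and use the strong convergence from Step~1. We get $\int\zeta\,d\beta\ge-\int_E\bar{\mathbf j}\cdot\nabla\zeta$, which is $\beta\ge\bar{\mathbf j}\cdot D\I_E$.

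\smallskip\noindent\emph{Step 3: $\theta=\infty$.}
The Hahn--Banach theorem in $L^1(b(0)d\PP;\R^d)$ gives a stationary field $\mathbf j$ with $|\mathbf j|\le b$, $\E\,\mathbf j(0)\cdot e_1=\tau$, and $\E[\mathbf j(0)\cdot\nabla\phi(0)]=0$ for all correctors.

The last property makes $\mathbf j$ divergence free. Indeed, translates of correctors are correctors, so for $\psi\in C_c^\infty(\R^d)$ stationarity gives
\[
\E\Big[\phi(0)\int\mathbf j\cdot\nabla\psi\Big]=\int\psi(y)\,\E[\mathbf j(0)\cdot\nabla\phi(-y)]\,dy=0,
\]
and the variables $\phi(0)$ are dense.

Now mollify $u_L$, integrate by parts, and use the continuity of $b$. This gives
\[
\int\zeta_Lb\,d|Du_L|\ge-\int u_L\,\mathbf j\cdot\nabla\zeta_L .
\]
Pass to the limit as in Step~2, with $\bar{\mathbf j}=\E\,\mathbf j(0)$. \qed
\end{proof}

\end{document}
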